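# Stepsize Sensitivity of the Solution Selected by a Gradient Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a solvable co-coercive variational inequality in a Hilbert space, we study the weak limit of the gradient projection method as a function of the stepsize. The initial point is fixed, and the stepsize ranges over a compact subinterval of the admissible range. We prove that this function is Hölder continuous with exponent $1/2$, and we characterize by an integral test the nondecreasing functions that can bound its increments from below. The limits form a set of zero area, which in $\ell^2$ can be an arc of Hausdorff dimension two. For two stepsizes at a small distance $t$, the worst-case distance between the limits, taken over all dimensions, is of order $\min\{\eta t,\sqrt t\}$ under an error bound with a sufficiently large constant $\eta$, and of order $t\sqrt{\log(1/t)}$ for smooth convex minimization.

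**Keywords.** Co-coercivity; Error bound; Gradient projection method; Hausdorff dimension; Stepsize; Variational inequality.

## 1. Introduction

Variational inequalities (VIs) arising from feasibility, fixed point and equilibrium models often have many solutions. A convergent method then acts as a selection rule, and a parameter that is tuned for speed may also change the answer.

For a solvable VI with co-coercivity modulus $\mu$, the gradient projection method converges weakly for each stepsize $\lambda\in\,]0,2\mu[$ [1], though not always in norm [2]. Khanh, Vinh and Vuong [3] proved linear convergence to some solution under a projection-type error bound, and optimized their rate over $\lambda$. Their analysis does not say how that solution moves when $\lambda$ is tuned.

Sequences with different stepsizes are usually compared through inequalities of Kobayashi type [4]. The closest result known to us is the forward-backward inequality of Contreras and Peypouquet [5, Theorem 2.2]. For constant stepsizes its right-hand side grows at least like the square root of the iteration number, and the infinite-horizon results of [5] require square-summable stepsizes. Komisarski and Paszkiewicz [6] described how the existence of fixed points of compositions of relaxed projections depends on the relaxation parameter. Path lengths of gradient methods were estimated in [7]. A finite path length gives Lipschitz dependence on the stepsize by a simple argument, but co-coercivity does not make the length finite.

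In this paper we determine the regularity of the limit $u^*(\lambda)$ for a fixed initial point and for $\lambda$ in a compact subinterval of $]0,2\mu[$. We show that $u^*$ is always $1/2$-Hölder in norm, even when the iterates converge only weakly. For a positive nondecreasing function $\omega$, some problem satisfies $\|u^*(\lambda)-u^*(\nu)\|\ge\omega(|\lambda-\nu|)$ for all distinct $\lambda,\nu$ in the subinterval if and only if
$$\int_0^1\frac{\omega(t)^2}{t^2}\,dt<\infty .$$
Consequently, the selected solutions never cover a set of positive area, although in $\ell^2$ they can form an arc of Hausdorff dimension two. We also find the order of the worst-case sensitivity for the class of [3], when the error bound constant is large enough, and for smooth convex minimization, when the stepsizes are close. These two lower bounds use finite-dimensional problems whose dimension is not bounded.

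Our upper bounds combine the two-index comparison of [4, 5] with error estimates by squared increments, in the spirit of [8], and with a new cancellation argument. The examples borrow four known devices: the averaged shift and its binomial weights [9], summation over scales as in snowflake embeddings [10], quadratics with long trajectories [7], and the slow turning of a vector by projections [2].

Section 2 collects known facts. Section 3 compares the sequences generated with two stepsizes. Section 4 contains the integral test and the result under the error bound. Section 5 treats convex minimization.

## 2. Preliminaries

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $s_+:=\max\{s,0\}$. The metric projection $P_K$ is nonexpansive, and a point $v\in K$ equals $P_K(u)$ exactly when
$$\langle u-v,z-v\rangle\le0\quad\forall z\in K.\tag{2.1}$$
Given $F:K\to H$, the problem $\mathrm{VI}(K,F)$ asks for $u^*\in K$ with $\langle F(u^*),u-u^*\rangle\ge0$ for all $u\in K$. We write $\mathrm{Sol}(K,F)$ for its solution set, and we put $T_\lambda(u):=P_K(u-\lambda F(u))$.

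**Definition 2.1.** For $\mu>0$, the mapping $F$ is *$\mu$-co-coercive* if
$$\langle F(u)-F(v),u-v\rangle\ge\mu\|F(u)-F(v)\|^2\quad\forall u,v\in K.$$

**Proposition 2.1.** *Let $F$ be $\mu$-co-coercive, $\mathrm{Sol}(K,F)\ne\emptyset$, $\lambda\in\,]0,2\mu[$ and $u\in K$.*

**(a)** (See [1, 11]) *$T_\lambda$ is nonexpansive, its fixed point set is the closed convex set $\mathrm{Sol}(K,F)$, and $\{T_\lambda^k(u)\}$ converges weakly to a solution.*

**(b)** (See [3, Proposition 3.1]) *For $z\in\mathrm{Sol}(K,F)$,*
$$\|T_\lambda(u)-z\|^2\le\|u-z\|^2-\Big(1-\frac{\lambda}{2\mu}\Big)\|u-T_\lambda(u)\|^2.$$

**(c)** (See [12, Lemma 1]) $\min\{1,\lambda\}\|u-T_1(u)\|\le\|u-T_\lambda(u)\|$.

**Proposition 2.2.** (Hardy's inequality [13]) *For nonnegative numbers $\delta_k$,*
$$\sum_{N\ge1}\Big(\frac1N\sum_{k=0}^{N-1}\delta_k\Big)^2\le4\sum_{k\ge0}\delta_k^2 .$$

We fix $\mu>0$ and an interval $\Lambda=[\alpha,\beta]$ with $0<\alpha<\beta<2\mu$. The symbols $c,C,c_1,c_2,c_3,\eta_0,t_0$ denote positive constants that depend only on $\mu,\alpha,\beta$. The values of $c$ and $C$ may change between occurrences.

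## 3. The Gradient Projection Method

In this section, $F$ is $\mu$-co-coercive and $\mathrm{Sol}(K,F)\neq\emptyset$.

**Algorithm 3.1**

**Data:** $u^0\in K$ and $\lambda\in\,]0,2\mu[$.

**Iteration:** $u^0_\lambda=u^0$ and $u_\lambda^{k+1}=T_\lambda(u_\lambda^k)$ for $k\ge0$.

Let $u^*(\lambda)$ be the weak limit of $\{u^k_\lambda\}$. We set
$$d_0:=d(u^0,\mathrm{Sol}(K,F)),\qquad \delta_k:=\|u_\lambda^{k+1}-u_\lambda^k\|.$$
A second stepsize $\nu\in\,]0,2\mu[$ is always used with the same $u^0$, while $\delta_k$ always refers to $\lambda$.

**Proposition 3.1.** *The sequence $\{\delta_k\}$ is nonincreasing, and*
$$\sum_{k\ge0}\delta_k^2\le\frac{2\mu}{2\mu-\lambda}d_0^2,\qquad\|u^*(\lambda)-u^*(\nu)\|\le2d_0,\tag{3.1}$$
$$\|u_\lambda^N-u_\nu^N\|\le\frac{|\lambda-\nu|}{\lambda}\sum_{k<N}\delta_k\quad\forall N\ge0.\tag{3.2}$$

*Proof.* The first claim holds because $T_\lambda$ is nonexpansive. Proposition 2.1(b), with $z$ the solution nearest to $u^0$, gives (3.1).

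Let $v=T_\lambda(u)$. By (2.1), $v$ is also the projection of $v+\frac\nu\lambda(u-\lambda F(u)-v)$. This point differs from $u-\nu F(u)$ by $(1-\frac\nu\lambda)(v-u)$. Hence
$$\|T_\lambda(u)-T_\nu(u)\|\le\frac{|\lambda-\nu|}\lambda\|u-T_\lambda(u)\|.$$
Since $T_\nu$ is nonexpansive, (3.2) follows by induction. □

Estimate (3.2) deteriorates as $N$ grows. The next result allows us to stop using it at any $N$.

**Proposition 3.2.** *For every $N\ge0$,*
$$\|u^*(\lambda)-u^*(\nu)\|^2\le\|u_\lambda^N-u_\nu^N\|^2+\frac{(\lambda+\nu)^2}{\lambda\nu}\,\delta_N^2+\frac{2\mu(\lambda-\nu)^2}{\lambda\nu(2\mu-\nu)}\sum_{k\ge N}\delta_k^2.\tag{3.3}$$

*Proof.* Assume $\lambda\ne\nu$, and put
$$x_i=u_\lambda^{N+i},\qquad y_j=u_\nu^{N+j},\qquad h=\frac1\nu-\frac1\lambda,\qquad q=\frac1\nu-\frac1{2\mu}>0.$$
Cut each unit square $[i,i+1]\times[j,j+1]$ along the diagonal from $(i,j)$ to $(i+1,j+1)$. Let $D$ be the continuous function on $[0,\infty[^2$ which is affine on each triangle and satisfies $D(i,j)=\|x_i-y_j\|^2$. Define $E(t)=D(t/\lambda,t/\nu)$.

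Outside a discrete set of $t$, the point $(t/\lambda,t/\nu)$ is interior to a triangle of some square $[i,i+1]\times[j,j+1]$. Put $\sigma(t)=1$ if this triangle has the vertex $(i,j+1)$, and $\sigma(t)=-1$ otherwise. Write
$$a=x_i-x_{i+1},\qquad b=y_j-y_{j+1},\qquad z=x_{i+1}-y_{j+1}.$$
The values of $D$ at $(i,j)$, $(i,j+1)$, $(i+1,j)$, $(i+1,j+1)$ are $\|z+a-b\|^2$, $\|z+a\|^2$, $\|z-b\|^2$, $\|z\|^2$. Taking differences, we get
$$\begin{aligned}E'&=-2\Big\langle z,\frac a\lambda-\frac b\nu\Big\rangle-\frac{\|a\|^2}\lambda-\frac{\|b\|^2}\nu+\Big(\frac1\lambda+\frac1\nu+\sigma h\Big)\langle a,b\rangle\\&=-2\Big\langle z,\frac a\lambda-\frac b\nu\Big\rangle-\frac{\|a-b\|^2}\nu+\sigma h\|a\|^2+(1-\sigma)h\langle a,a-b\rangle.\end{aligned}\tag{3.4}$$
By (2.1), $\langle a/\lambda-F(x_i),z\rangle\ge0$ and $\langle b/\nu-F(y_j),z\rangle\le0$. With $w=F(x_i)-F(y_j)$, co-coercivity gives
$$\Big\langle z,\frac a\lambda-\frac b\nu\Big\rangle\ge\langle w,x_i-y_j-(a-b)\rangle\ge\mu\|w\|^2-\langle w,a-b\rangle\ge-\frac{\|a-b\|^2}{4\mu}.$$
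Therefore
$$E'\le\sigma h\|a\|^2-q\|a-b\|^2+2|h|\,\|a\|\,\|a-b\|\le\sigma h\|a\|^2+\frac{h^2}q\|a\|^2.\tag{3.5}$$

The term containing $\sigma$ almost cancels upon integration. To see this, note that (3.4) is an identity for arbitrary sequences. Apply it to the real sequences $-i\lambda$ and $-j\nu$, and call the resulting function $E_0$. Then $E_0(0)=0$ and $E_0'=\lambda\nu\sigma h$. Moreover, $0\le E_0\le(\lambda+\nu)^2$, because each vertex $(i',j')$ of the current triangle satisfies $|i'\lambda-t|\le\lambda$ and $|j'\nu-t|\le\nu$. Thus
$$0\le\int_0^s\sigma h\,dt\le\frac{(\lambda+\nu)^2}{\lambda\nu}\quad\forall s\ge0.$$
The function $\|a\|^2=\delta^2_{N+\lfloor t/\lambda\rfloor}$ is nonnegative and nonincreasing in $t$. By the second mean value theorem,
$$\int_0^s\sigma h\|a\|^2dt\le\frac{(\lambda+\nu)^2}{\lambda\nu}\delta_N^2.$$
Also $\int_0^\infty\|a\|^2dt=\lambda\sum_{k\ge N}\delta_k^2$. Integrating (3.5), we find that $E(s)$ never exceeds the right-hand side of (3.3).

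Finally, $E(s)$ is a convex combination of numbers $\|x_i-y_j\|^2$ whose indices tend to infinity with $s$. Weak lower semicontinuity of the norm gives (3.3). □

**Corollary 3.1.** *If $\lambda,\nu\in\Lambda$, $N\ge1$ is an integer and $|\lambda-\nu|\le1/N$, then*
$$\|u^*(\lambda)-u^*(\nu)\|\le\frac CN\Big(d_0+\sum_{k<N}\delta_k\Big).\tag{3.6}$$

*Proof.* Insert (3.1), (3.2) and $\delta_N\le\frac1N\sum_{k<N}\delta_k$ into (3.3). □

## 4. Sensitivity of the Limit of the Gradient Projection Method

**Definition 4.1.** (See [3]) A solvable problem $\mathrm{VI}(K,F)$ satisfies the *error bound with constant $\eta>0$* if
$$d(u,\mathrm{Sol}(K,F))\le\eta\|u-T_1(u)\|\quad\forall u\in K.$$

We begin with the examples needed for the lower bounds. They all have $K=H$, so that $u-T_1(u)=F(u)$. Dividing a $\frac12$-co-coercive mapping by $2\mu$ makes it $\mu$-co-coercive, and multiplies the stepsizes and the error bound constant by $2\mu$. We may therefore carry out the constructions with $\mu=\frac12$ and $\Lambda\subset\,]0,1[$.

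**Example 4.1.** Let $S(x_0,x_1,\dots)=(x_1,x_2,\dots)$ be the shift on $\ell^2$. Let $V\subset\ell^2$ be a finite-dimensional subspace such that $S(V)\subset V$ and $\|x\|\le\kappa\|x-Sx\|$ on $V$. Let $n\ge1$, and let $g:\mathbb R\to\mathbb R$ be continuous and piecewise affine, with $g(0)=0$ and all slopes in $[1/n,1]$. On $H=V\times\mathbb R$, define
$$F(x,p)=(x-Sx,\,-v),\qquad v=G_+,\qquad G=\frac{x_0}{\sqrt n}-g(p).$$

This mapping is $\frac12$-co-coercive. Indeed, let $\Delta$ denote differences between two points. Then
$$\langle\Delta x-S\Delta x,\Delta x\rangle=\tfrac12\|\Delta x-S\Delta x\|^2+\tfrac12(\Delta x_0)^2.$$
We have $\Delta g=\gamma\Delta p$ for some $\gamma\in[1/n,1]$, and $\Delta v\,\Delta G\ge(\Delta v)^2$. Hence
$$-\Delta v\,\Delta p=\frac1\gamma\Big(\Delta v\,\Delta G-\frac{\Delta v\,\Delta x_0}{\sqrt n}\Big)\ge\frac{(\Delta v)^2}{2\gamma}-\frac{(\Delta x_0)^2}{2n\gamma}\ge\frac{(\Delta v)^2-(\Delta x_0)^2}2.$$
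Adding the two relations proves the claim.

The solution set is $\{0\}\times[0,\infty[$, and the distance to it is at most $\|x\|+(-p)_+$. If $p<0$, then $g(p)\le p/n$, so $-p\le nv+\sqrt n|x_0|$. Furthermore,
$$x_0^2=\|x\|^2-\|Sx\|^2\le2\kappa\|x-Sx\|^2.$$
Thus the error bound holds with constant $\kappa+n+\sqrt{2n\kappa}\le2(\kappa+n)$.

**Example 4.2.** Take for $V$ the first coordinate axis, with $\kappa=n=1$ and $g(p)=p$. This gives $F(x,p)=(x,-(x-p)_+)$ on $\mathbb R^2$. Starting from $(1,0)$, the iterates are $((1-\lambda)^k,k\lambda(1-\lambda)^{k-1})$ for $k\le1/\lambda$, and afterwards the second coordinate is constant. Hence
$$u^*(\lambda)=\big(0,\,k\lambda(1-\lambda)^{k-1}\big),\qquad k=\lfloor1/\lambda\rfloor.$$
The second coordinate is continuous and strictly increasing on $]0,1[$. In particular, distinct stepsizes select distinct solutions.

The next construction amplifies this effect. The shift delays a pulse for about $L^2$ iterations. The pulse then raises $p$ by steps of order $1/L$, and the speed of $p$ drops abruptly at a threshold. The limit records where the last fast step lands.

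**Proposition 4.1.** *There are $c_1,c_2,\eta_0>0$ with the following property. For every integer $L\ge1$, there exist a Euclidean space $H$, a piecewise affine $\mu$-co-coercive mapping $F:H\to H$ with $F(0)=0$, and a point $u^0$ with $\|u^0\|\le4$, such that the error bound holds with constant $\eta_0L$ and*
$$\|u^*(\lambda)-u^*(\nu)\|\ge c_2L|\lambda-\nu|\quad\text{for all }\lambda,\nu\in\Lambda\text{ with }|\lambda-\nu|\le c_1L^{-2}.\tag{4.1}$$

*Proof.* Let $\mu=\frac12$, and put
$$n=2^{14}L,\qquad N=nL,\qquad M=128N,\qquad r=2^{-1/M}.$$

*Step 1. The subspace and the initial point.* Give the real $M$-periodic sequences the norm $|\psi|^2=\sum_{j<M}\psi_j^2$. Let $\mathcal E$ consist of those whose Fourier coefficients $\hat\psi(l)=\frac1M\sum_{j<M}\psi_je^{-2\pi\mathrm ilj/M}$ vanish for $|l|<L$. Define
$$V=\{(r^j\psi_j)_{j\ge0}:\psi\in\mathcal E\}.$$
This subspace is invariant under $S$, and $x=(r^j\psi_j)$ satisfies $\frac13|\psi|^2\le\|x\|^2\le\frac43|\psi|^2$. Passing from $x$ to $x-Sx$ multiplies $\hat\psi(l)$ by $1-re^{2\pi\mathrm il/M}$. For $L\le|l|\le M/2$, this factor has modulus at least $4L/M-(1-r)\ge3L/M$. We can thus take $\kappa=2M/(3L)\le86n$.

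Let $\phi$ be $M$-periodic, with $\phi_j=r^{-j}$ for $N\le j<N+n$ and $\phi_j=0$ for the other $j\in[0,M[$. Let $\psi$ be its orthogonal projection onto $\mathcal E$, and set $y=(r^j\psi_j)\in V$. Since $|\hat\phi(l)|\le2n/M$, we have $|\phi_j-\psi_j|\le4nL/M=1/32$. So $y$ is uniformly within $1/32$ of a sequence which takes values in $[0,1]$, vanishes for $j<N$, and equals $1$ for $N\le j<N+n$. Also $\|y\|^2\le\frac43|\phi|^2\le6n$.

We start Example 4.1 at $(y/\sqrt n,0)$ with a stepsize $\tau\in\Lambda$. Whatever $g$ is, the first component of the $k$-th iterate is $x^k=((1-\tau)I+\tau S)^ky/\sqrt n$. Put $s_k=\sqrt n\,x^k_0$. Then $s_k=\mathbb E\,y_{B_k}$, where $B_k$ is binomial with parameters $k$ and $\tau$.

For $\tau k\le2N$, Chebyshev's inequality gives $\Pr(|B_k-\tau k|\ge n/16)\le512N/n^2=1/32$. Hence $s_k\le33/32$ for all $k$, and
$$s_k\le\frac1{16}\ \text{ if }\tau k\le N-\frac n{16},\qquad s_k\ge\frac{15}{16}\ \text{ if }N+\frac n{16}\le\tau k\le N+\frac{15n}{16}.\tag{4.2}$$
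Convexity gives $\|x^{k+1}\|^2\le\|x^k\|^2-\tau(x_0^k)^2$, and we can differentiate the formula for $x^k$ with respect to $\tau$. This yields
$$\sum_ks_k^2\le\frac{6n}\tau,\qquad\tau s_k'=k(s_k-s_{k-1})\quad(k\ge1).\tag{4.3}$$

*Step 2. A reference sequence.* For $g(p)=p/n$, the second component satisfies
$$\bar p_0=0,\qquad\bar p_{k+1}=\bar p_k+\frac\tau n(s_k-\bar p_k)_+.$$
It is nondecreasing, with increments at most $33\tau/(32n)$. Let $k_1$ and $k_2$ be the least indices with $\tau k_1\ge N+n/16$ and $\tau k_2>N+15n/16$. The first part of (4.2) gives
$$\bar p_{k_1}\le\frac1{16}+\frac{33}{32}\Big(\frac18+\frac1n\Big)<\frac15.$$
If $k_1\le k<k_2$ and $\bar p_k\le1/3$, the second part gives $\bar p_{k+1}-\bar p_k\ge\tau/(2n)$. As $\tau(k_2-k_1)\ge7n/8-1$, it follows that $\bar p_{k_2}>1/3$. Putting $w=\alpha/(12n)$, we conclude that
$$\bar p_k\in[\tfrac15,\tfrac13]\quad\Longrightarrow\quad\bar p_{k+1}-\bar p_k\ge6w.\tag{4.4}$$

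*Step 3. The problem.* Let $\xi_1=\frac14$, $\xi_2=\frac14+3w$, and
$$g_i(p)=\frac pn+\frac12\min\{w,(p-\xi_i)_+\}\qquad(i=1,2).$$
Our problem is the product of the two instances of Example 4.1 given by $g_1$ and $g_2$, each started at $(y/\sqrt n,0)$. Then $\|u^0\|\le\sqrt{12}$, and the error bound holds with constant $174n$.

Fix $\lambda\in\Lambda$. By (4.4), at most one term $\bar p_k(\lambda)$ lies in $]\frac14-w,\frac14+5w[$. So there is an $i$ for which no term lies in $]\xi_i-w,\xi_i+2w[$. Let $m$ be the first index with $\bar p_m(\lambda)>\xi_i$. Step 2 shows that $N\le m\le2N/\alpha$.

Apply (3.1), (3.2) and the Cauchy–Schwarz inequality to the reference problem. For $\tau\in\Lambda$ and $k\le m$, we obtain
$$|\bar p_k(\tau)-\bar p_k(\lambda)|\le C\sqrt m\,|\tau-\lambda|\le CL|\tau-\lambda|.$$
If $c_1$ is small enough and $|\tau-\lambda|\le c_1L^{-2}$, this is less than $w$. For all such $\tau$,
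$$\bar p_{m-1}(\tau)<\xi_i,\qquad\bar p_m(\tau)>\xi_i+w.$$
Let $p_k$ be the scalar component of the iterates in the $i$-th factor. It coincides with $\bar p_k$ for $k\le m$ and stays above $\xi_i+w$ afterwards. Consequently,
$$p_{k+1}=p_k+\tau v_k,\qquad v_k=(G_k)_+,\qquad G_k=\frac{s_k-p_k}n-\frac w2\mathbf 1_{\{k\ge m\}},$$
where $m$ does not depend on $\tau$.

*Step 4. Differentiation.* Fix an index $l>m$. On the interval of $\tau$ just considered, $p_0,\dots,p_l$ are continuous and piecewise polynomial. Outside a finite set we have $v_k'=\chi_kG_k'$ for $k<l$, where $\chi_k=\mathbf 1_{\{G_k>0\}}$.

Define $z_k=p_k'-kv_{k-1}$ for $k\ge1$, so that $z_1=0$. By (4.3),
$$\tau G_k'=k\Big(G_k-G_{k-1}+\frac w2\mathbf 1_{\{k=m\}}\Big)-\frac\tau nz_k.$$
Substituting this into $p_{k+1}'=p_k'+v_k+\tau\chi_kG_k'$ and using $\chi_kG_k=v_k$, we get
$$z_{k+1}=\Big(1-\frac{\tau\chi_k}n\Big)z_k+k\,(v_{k-1}-\chi_kG_{k-1})+\chi_k\frac{mw}2\mathbf 1_{\{k=m\}}.$$
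The last two terms are nonnegative, so $z_k\ge0$. Moreover, $z_{m+1}\ge mw/2$. This is clear if $\chi_m=1$. If $\chi_m=0$, it follows from $v_{m-1}\ge p_m-p_{m-1}>w$.

If $k>m$ and $\chi_k=1$, then $s_k>p_k>1/4$. By (4.3), there are at most $96n/\tau$ such indices. Since $1-\tau/n\ge\exp(-2\tau/n)$,
$$p_l'\ge z_l\ge\exp(-192)\frac{Nw}2=\exp(-192)\frac{\alpha L}{24}.$$
Integrating between $\lambda$ and $\nu$ and letting $l\to\infty$ gives (4.1). □

We enlarge $\eta_0$, if necessary, so that Example 4.2 satisfies the error bound with constant $\eta_0$. By compactness, there is $c_3>0$ such that, in that example,
$$\|u^*(\lambda)-u^*(\nu)\|\ge c_3\quad\text{for all }\lambda,\nu\in\Lambda\text{ with }|\lambda-\nu|\ge c_1.\tag{4.5}$$

Our main result concerns the local modulus of continuity
$$\omega_\lambda(t):=\sup\{\|u^*(\nu)-u^*(\lambda)\|:\nu\in\Lambda,\ |\nu-\lambda|\le t\}.$$

**Theorem 4.1.** **(a)** *Let $F$ be $\mu$-co-coercive, $\mathrm{Sol}(K,F)\ne\emptyset$ and $u^0\in K$. For every $\lambda\in\Lambda$,*
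$$\int_0^\infty\frac{\omega_\lambda(t)^2}{t^2}\,dt\le Cd_0^2.\tag{4.6}$$
*In particular, $\omega_\lambda(t)=o(\sqrt t)$ as $t\to0$, and*
$$\|u^*(\lambda)-u^*(\nu)\|\le C\sqrt{|\lambda-\nu|}\;d_0\quad\forall\lambda,\nu\in\Lambda.\tag{4.7}$$

**(b)** *Conversely, let $\omega:\,]0,\infty[\,\to\,]0,\infty[$ be nondecreasing, with $\int_0^1\omega(t)^2t^{-2}dt<\infty$. Then there exist a $\mu$-co-coercive mapping $F:\ell^2\to\ell^2$ with $F(0)=0$ and a point $u^0$ such that, for $K=\ell^2$, Algorithm 3.1 converges in norm for every admissible stepsize and*
$$\|u^*(\lambda)-u^*(\nu)\|\ge\omega(|\lambda-\nu|)\quad\text{for all distinct }\lambda,\nu\in\Lambda.$$

*Proof.* (a) The integral of $t^{-2}$ over $[\frac1{N+1},\frac1N]$ equals $1$, and so does its integral over $[1,\infty[$. By (3.1) and (3.6), the left-hand side of (4.6) is at most
$$4d_0^2+\sum_{N\ge1}\omega_\lambda(1/N)^2\le Cd_0^2+C\sum_{N\ge1}\Big(\frac1N\sum_{k<N}\delta_k\Big)^2.$$
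Hardy's inequality and (3.1) give (4.6). The other assertions follow from
$$\frac{\omega_\lambda(t)^2}{2t}\le\int_t^{2t}\frac{\omega_\lambda(s)^2}{s^2}\,ds.$$

(b) Replacing $F$ by $\rho F(\cdot/\rho)$ and $u^0$ by $\rho u^0$, where $\rho>0$, preserves co-coercivity and multiplies all iterates by $\rho$. For $j\ge0$, put $t_j=c_14^{-j}$. Scale the problem of Proposition 4.1 with $L=2^j$ by
$$\rho_j=\frac{\omega(t_j)}{c_22^jt_{j+1}}=\frac{4\,\omega(t_j)}{c_2\sqrt{c_1t_j}}.$$
By (4.1), this problem gives the required inequality when $t_{j+1}<|\lambda-\nu|\le t_j$. By (4.5), Example 4.2 scaled by $\omega(\beta-\alpha)/c_3$ gives it when $|\lambda-\nu|>c_1$. Furthermore,
$$\sum_j\rho_j^2\le C\sum_j\int_{t_j}^{4t_j}\frac{\omega(t)^2}{t^2}\,dt<\infty.$$

Form the Hilbert direct sum of these problems, which is isometric to $\ell^2$. The initial points define an element of it. The mappings vanish at $0$ and are $1/\mu$-Lipschitz, so they define a $\mu$-co-coercive mapping on the sum. In each block the iterates converge and have nonincreasing norms. Dominated convergence gives convergence in norm, and the limits are computed block by block. □

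**Corollary 4.1.** *Under the assumptions of Theorem 4.1(a), the set $u^*(]0,2\mu[)$ has zero two-dimensional Hausdorff measure.*

*On the other hand, there is a problem in $\ell^2$ for which $u^*$ is injective on $\Lambda$ and maps every nondegenerate subinterval of $\Lambda$ onto an arc of Hausdorff dimension $2$. For this problem, $u^*$ satisfies no Hölder condition with exponent greater than $1/2$ at any point of $\Lambda$.*

*Proof.* Let $\varepsilon>0$. For each $\lambda\in\Lambda$, choose $r_\lambda\in\,]0,1]$ with $\omega_\lambda(r_\lambda)^2\le\varepsilon r_\lambda$. Extract a minimal finite cover of $\Lambda$ from the intervals $]\lambda-r_\lambda,\lambda+r_\lambda[$. No point belongs to three of its members, so their radii sum to at most $\beta-\alpha+2$. This yields a cover of $u^*(\Lambda)$ by sets of diameter at most $2\sqrt\varepsilon$, whose squared diameters sum to at most $4\varepsilon(\beta-\alpha+2)$. Hence $u^*(\Lambda)$ is a null set. Exhausting $]0,2\mu[$ by compact intervals proves the first assertion.

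Now apply Theorem 4.1(b) with $\omega(t)=\sqrt t/\log(2+1/t)$. Injectivity and the failure of the Hölder conditions are immediate. For each $s\in\,]0,2[$ there is $A_s>0$ with $|\lambda-\nu|\le A_s\|u^*(\lambda)-u^*(\nu)\|^s$ on $\Lambda$. So the image of a nondegenerate interval has positive $s$-dimensional Hausdorff measure for every $s<2$. □

We next turn to the class of problems studied in [3].

**Theorem 4.2.** *Let $\lambda,\nu\in\Lambda$ and $t=|\lambda-\nu|>0$.*

**(a)** *If $F$ is $\mu$-co-coercive and $\mathrm{VI}(K,F)$ satisfies the error bound with constant $\eta$, then, for every $u^0\in K$,*
$$\|u^*(\lambda)-u^*(\nu)\|\le C\min\{\eta t,\sqrt t\}\,d_0.$$

**(b)** *For every $\eta\ge\eta_0$, there is such a problem, with $K=H$ finite-dimensional and $F$ piecewise affine, and an initial point with $d_0>0$, for which*
$$\|u^*(\lambda)-u^*(\nu)\|\ge c\min\{\eta t,\sqrt t\}\,d_0.$$

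*Proof.* (a) Let $d_k=d(u^k_\lambda,\mathrm{Sol}(K,F))$. Proposition 2.1(c) gives $d_k\le C\eta\delta_k$. By Proposition 2.1(b),
$$c\,\delta_k^2\le d_k^2-d_{k+1}^2\le2d_k(d_k-d_{k+1})\le C\eta\,\delta_k(d_k-d_{k+1}).$$
Hence $\sum_k\delta_k\le C\eta d_0$. Letting $N\to\infty$ in (3.2) gives the bound $C\eta td_0$. The other bound is (4.7).

(b) If $t\le c_1$, use Proposition 4.1 with $L=\lfloor\min\{\eta/\eta_0,\sqrt{c_1/t}\}\rfloor\ge1$. Then $Lt\ge c\min\{\eta t,\sqrt t\}$ and $0<d_0\le4$. If $t>c_1$, use Example 4.2 and (4.5). □

**Remark 4.1.** A mapping $T:H\to H$ is nonexpansive exactly when $F=I-T$ is $\frac12$-co-coercive. Algorithm 3.1 is then the Mann iteration $u^{k+1}=(1-\lambda)u^k+\lambda T(u^k)$, and the error bound is linear regularity of $T$ [3]. Since our examples have $K=H$, Theorems 4.1 and 4.2 and Corollary 4.1, including their lower bounds, apply to the fixed point selected by this iteration.

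## 5. Convex Minimization Problems

Let $f:H\to\mathbb R$ be convex and differentiable, with a $1/\mu$-Lipschitz gradient, and suppose that $f$ attains its minimum on $K$. By the Baillon–Haddad theorem [11], $F=\nabla f$ is $\mu$-co-coercive, and $\mathrm{Sol}(K,F)$ is the set of minimizers. In this setting the limit is much more regular, although no Lipschitz constant works for all problems.

**Theorem 5.1.** *Let $\lambda,\nu\in\Lambda$ and $t=|\lambda-\nu|>0$.*

**(a)** *Under the above assumptions, for every $u^0\in K$,*
$$\|u^*(\lambda)-u^*(\nu)\|\le C\,t\sqrt{\log(2+1/t)}\;d_0.$$
*Consequently, $u^*(]0,2\mu[)$ has Hausdorff dimension at most $1$.*

**(b)** *There is $t_0>0$ such that, if $t\le t_0$, one can find a polytope $K$ in a Euclidean space, a linear function $f$, and $u^0\in K$ with $d_0>0$, all depending on $\lambda$ and $\nu$, for which*
$$\|u^*(\lambda)-u^*(\nu)\|\ge c\,t\sqrt{\log(2+1/t)}\;d_0.$$

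*Proof.* (a) Write $u^k=u^k_\lambda$ and $f^*=\min_Kf$. The descent lemma, convexity and (2.1) give
$$f(u^{k+1})\le f(z)+\frac1\lambda\langle u^k-u^{k+1},u^{k+1}-z\rangle+\frac{\delta_k^2}{2\mu}\quad\forall z\in K.$$
Taking $z=u^k$ and summing, we get $\sum_{k\ge j}\delta_k^2\le C(f(u^j)-f^*)$.

Next, take for $z$ the minimizer nearest to $u^0$. The inner product is at most $\frac12(\|u^k-z\|^2-\|u^{k+1}-z\|^2)$, so (3.1) gives $\sum_{j\ge1}(f(u^j)-f^*)\le Cd_0^2$. Together these estimates yield $\sum_k(k+1)\delta_k^2\le Cd_0^2$. By the Cauchy–Schwarz inequality,
$$\sum_{k<N}\delta_k\le Cd_0\sqrt{1+\log N}.$$
Apply (3.6) with $N=\lfloor1/t\rfloor$ if $t\le1$, and (3.1) otherwise. The dimension bound follows because $u^*$ is locally Hölder with every exponent less than $1$.

(b) We may assume $\nu<\lambda$. Put
$$\varepsilon=1-\nu/\lambda,\qquad J=\lfloor\tfrac1{16}\log_2(1/\varepsilon)\rfloor,\qquad n=4^J.$$
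Then $\varepsilon\le n^{-8}$, and $J$ is as large as we wish when $t_0$ is small. In $H=\mathbb R^J\times\mathbb R\times\mathbb R$, let $e=(0,1,0)$, $e'=(0,0,1)$ and $f(u)=\langle e,u\rangle/\lambda$. The two iterations are $u\mapsto P_K(u-e)$ and $u\mapsto P_K(u-(1-\varepsilon)e)$. We construct both sequences first and define $K$ afterwards.

*Step 1. The first sequence.* Let $Q$ be the diagonal matrix with entries $2^{-j}$, $J<j\le2J$, and let $q(z)=\frac12\langle Qz,z\rangle$. Let all entries of $z_0$ equal $J^{-1/2}$, and put $x_0=(z_0,q(z_0),0)$. Define $x_k$ as the projection of $x_{k-1}-e$ onto $\{(z,s,0):s\ge q(z)\}$. Then $x_k=(z_k,q(z_k),0)$ and, with $g_k=Qz_k$,
$$p_k:=x_{k-1}-e-x_k=m_k(g_k,-1,0)$$
for some $m_k>0$. Thus $z_{k-1}=(I+m_kQ)z_k$, the entries of $z_k$ are positive and decreasing in $k$, and $m_k=1-q(z_{k-1})+q(z_k)\in[\frac12,1]$.

For $k\le2^{j+1}$, the entry of $z_k$ with index $j$ is at least $J^{-1/2}\exp(-k2^{-j})\ge1/(8\sqrt J)$. Summing over the blocks $2^{j-1}<k\le2^j$ for the first inequality below, and taking $j=2J$ for the second, we obtain
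$$\sum_{k=1}^n\|g_k\|\ge\frac{\sqrt J}{16},\qquad\frac1{8n\sqrt J}\le\|g_k\|\le1\quad(k\le n+2).\tag{5.1}$$
For $1\le k\le n+2$, the last entry of $z_{k-1}-z_k$ is at least $1/(16n\sqrt J)\ge n^{-2}$. Hence, for $0\le i\le n+2$ and $1\le k\le n+2$,
$$\begin{aligned}\langle p_k,x_i-x_k\rangle&=-m_kq(z_i-z_k)\le-\tfrac14n^{-5}&&(i\ne k),\\\langle e,x_i-x_{n+2}\rangle&\ge q(z_i-z_{n+2})\ge\tfrac12n^{-5}&&(i\ne n+2).\end{aligned}\tag{5.2}$$

*Step 2. Slowly turning directions.* Let $v_k$ be the unit vector in the direction of $(g_k/\|g_k\|,\|g_k\|,0)$. Then $v_k\perp p_k$ and $\langle e,v_k\rangle\ge\|g_k\|/2$. Since $g_{k-1}=g_k+m_kQg_k$,
$$\|g_{k-1}-g_k\|^2\le\tfrac12\|Q\|\big(\|g_{k-1}\|^2-\|g_k\|^2\big).$$
Normalization is nonexpansive outside the open unit ball, and $\big\|\frac a{\|a\|}-\frac b{\|b\|}\big\|\le\frac{2\|a-b\|}{\|a\|}$ for nonzero vectors. Therefore
$$\|v_k-v_{k-1}\|^2\le\frac{5\|g_{k-1}-g_k\|^2}{\|g_{k-1}\|^2}\le5\|Q\|\log\frac{\|g_{k-1}\|}{\|g_k\|}.$$
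By (5.1), the sum over $2\le k\le n+1$ is at most $5\cdot2^{-J}\log(8n\sqrt J)\le1$. So every product of the numbers $\langle v_{k-1},v_k\rangle=1-\frac12\|v_k-v_{k-1}\|^2$ over distinct indices in this range is at least $\frac12$.

*Step 3. The second sequence.* Put $w_k=v_k$ for $1\le k\le n$, $w_{n+1}=(v_{n+1}+e')/\sqrt2$ and $w_{n+2}=e'$. Each $w_k$ is a unit vector orthogonal to $p_k$. Define
$$h_0=0,\qquad h_k=\langle h_{k-1}+\varepsilon e,w_k\rangle w_k,\qquad y_k=x_k+h_k.$$
Then $\|h_k\|\le k\varepsilon$. All the inner products $\langle w_{k-1},w_k\rangle$ and $\langle e,w_k\rangle$ are nonnegative. Step 2 and (5.1) give
$$\|h_n\|\ge\frac\varepsilon4\sum_{k=1}^n\|g_k\|\ge\frac{\varepsilon\sqrt J}{64},\qquad\|h_{n+2}\|\ge\frac{\|h_n\|}4.\tag{5.3}$$
The vector
$$\tilde p_k:=y_{k-1}-(1-\varepsilon)e-y_k=p_k+(h_{k-1}+\varepsilon e-h_k)$$
is orthogonal to $w_k$, and $\|\tilde p_k-p_k\|\le k\varepsilon$.

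*Step 4. The polytope.* Let $K$ be the convex hull of the points $x_i,y_i$, $0\le i\le n+2$, and let $u^0=x_0=y_0$. Fix $1\le k\le n+2$. For $u\in\{x_i,y_i\}$, consider the two numbers $\langle p_k,u-x_k\rangle$ and $\langle\tilde p_k,u-y_k\rangle$. If $i=k$, both vanish. If $i\ne k$, both differ from $\langle p_k,x_i-x_k\rangle$ by $O(n\varepsilon)=O(n^{-7})$, so they are negative by (5.2). By (2.1), $x_k=T_\lambda(x_{k-1})$ and $y_k=T_\nu(y_{k-1})$.

Finally, $f(x_{n+2})=f(y_{n+2})$, and (5.2) shows in the same way that $f$ is larger at all the other points $x_i,y_i$. Thus $x_{n+2}$ and $y_{n+2}$ are minimizers, and they equal $u^*(\lambda)$ and $u^*(\nu)$. Since $0<d_0\le\|x_0-x_{n+2}\|\le2$ and $\varepsilon=t/\lambda$, the assertion follows from (5.3). □

**Remark 5.1.** The dimensions of the problems in Proposition 4.1 and Theorem 5.1(b) grow with $L$ and $1/t$, respectively. The upper bounds hold in every dimension, but we do not know the sharp modulus of continuity of $u^*$ in a fixed finite dimension.
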